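# EXACT CONDITIONS ON KERNELS AND WEIGHTS FOR THE ASYMPTOTIC NORMALITY OF RANK NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Stute (1984) proved that the rank nearest neighbor regression estimate with a smooth kernel of bounded support is asymptotically normal about a smoothed regression function, whenever $X$ has a continuous distribution and $\mathbb E Y^2<\infty$. We determine how far the kernel may be generalized. Under his bandwidth condition, a square integrable Lipschitz kernel has this property, in measure, if and only if a weighted local Dirichlet integral of its Fourier transform is bounded. If it is unbounded, no estimator of the smoothed regression function attains the usual rate for all such distributions. For convergence almost everywhere we find the exact decay condition on a monotone envelope of the kernel and its first two derivatives. The sinc kernel fails, and Riesz kernels have critical index $1/2$. We also give a necessary and sufficient condition, in measure, for arbitrary real weights on $o(n)$ neighbors.

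*AMS 2020 subject classifications.* Primary 62G08, 62G20; secondary 60F05, 42A38.

*Key words and phrases.* Rank nearest neighbors, asymptotic normality, lower bound, unknown design, local Dirichlet integral, Garsia norm.

## Introduction and main results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^2$. Call their law *admissible* if $\mathbb EY^2<\infty$ and the distribution $\mu$ of $X$ has a continuous d.f. $F$. Write $m(x)=\mathbb E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, and let $F_n$ be the empirical d.f. of $X_1,\dots,X_n$. Throughout, the bandwidths satisfy
$$a=a_n\to0,\qquad k=k_n=na_n\to\infty .$$
The estimate of Yang (1981) and its natural center are
$$m_n(x)=\frac1k\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}a\Big),\qquad \bar m_n(x)=\frac1a\,\mathbb E\Big[YK\Big(\frac{F(x)-F(X)}a\Big)\Big].$$
For $K\in C^2$ of bounded support and $na_n^3\to\infty$, Stute (1984) proved that
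$$k^{1/2}[m_n(x)-\bar m_n(x)]\to N\Big(0,\ \sigma^2(x)\int K^2\Big)\quad\text{in distribution}\tag{1}$$
for every admissible law and $\mu$-almost all $x$. No smoothness of $m$ is involved.

Yoshihara (1988) and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) treated dependent observations, and Carroll and Härdle (1989) studied the mean squared error. Limit theorems for weighted neighbors ordered by distance are available under smoothness assumptions; see Mack (1981) and Biau and Devroye (2015). These limit theorems give sufficient conditions. For consistency, conditions on the weights that are also necessary go back to Stone (1977). We know of no corresponding result for (1).

There is good reason to go beyond bounded support. Stute reduces the bias by making moments of $K$ vanish, and a kernel of bounded support and integral one cannot annihilate all of them. The classical remedy is the sinc kernel $\sin u/(\pi u)$ (Davis, 1975). If $F$ were known, any square integrable kernel would give the right rate. Indeed, with $F$ in place of $F_n$ the estimate is unbiased for $\bar m_n$, and its variance has $\mu$-integral at most $k^{-1}\mathbb EY^2\int K^2$. We shall see that this is no longer so when $F$ is unknown, whatever estimator is used.

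Put $\hat K(\eta)=\int K(u)e^{i\eta u}\,du$, in the $L^2$ sense, and
$$D(\xi)=\inf_{c\in\mathbb C}\frac1{2\pi}\int\frac{|\hat K(\eta)-c|^2}{(\eta-\xi)^2}\,d\eta,\qquad \Lambda(K)=\sup_{\xi\ne0}\xi^2D(\xi).$$
At a continuity point of $\hat K$, only $c=\hat K(\xi)$ can give a finite value. Thus $D(\xi)$ is the analogue on the line of the local Dirichlet integral of Richter and Sundberg (1991).

We say that a limit relation such as (1) holds *in $\mu$-measure* if the Lévy distance between the two laws, as a function of $x$, tends to zero in $\mu$-measure. This is weaker than convergence for almost all $x$. It is the appropriate notion when $x$ is a future observation, as in Stone's theorem.

Because $m_n$ evaluates $K$ on a lattice, we need the following condition:
$$\text{the total variation of }K\text{ on }[-1/a_n,1/a_n]\text{ is }o(k_n^{1/2}).\tag{2}$$
It holds for all bandwidths if $K$ has bounded variation. Under Stute's condition $na_n^3\to\infty$ it holds for every Lipschitz kernel.

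**THEOREM 1.** *Let $0<\int K^2<\infty$, and assume (2). The following are equivalent.*

(a) *For every admissible law, (1) holds in $\mu$-measure.*

(b) *There are estimators $T_n(x)=T_n(x,X_1,Y_1,\dots,X_n,Y_n)$ such that $k^{1/2}[T_n(X)-\bar m_n(X)]$ is stochastically bounded for every admissible law.*

(c) $\Lambda(K)<\infty$.

*If $\Lambda(K)=\infty$, then more precisely:*

(i) *every sequence $T_n$ violates (b) for some law under which $Y=\pm1$ and $X$ has a density on $[0,1]$ with values in $[1/2,2]$;*

(ii) *there is a law with $X$ uniform on $[0,1]$, $Y=\pm1$ and $m$ continuous such that, for almost every $x$, no constants $c_n$ make $k^{1/2}[m_n(x)-c_n]$ stochastically bounded.*

The next result concerns convergence almost everywhere. For a nonincreasing function $\varphi:[0,\infty)\to(0,\infty)$, let $\mathcal K_\varphi$ be the class of integrable $C^2$ kernels with $\int K=1$ such that
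$$|K(u)|+|K'(u)|+|K''(u)|\le C\varphi(|u|)\quad\text{for some }C.$$

**THEOREM 2.** *Fix bandwidths with $a_n\to0$ and $na_n\to\infty$. Then (1) holds for every $K\in\mathcal K_\varphi$, every admissible law and $\mu$-almost all $x$ if and only if*
$$\int_0^\infty u^2\varphi(u)^2\,du<\infty .$$
*If the integral diverges, (i) and (ii) hold for some $K\in\mathcal K_\varphi$.*

So all Schwartz kernels are allowed, including those of infinite order, but an integrable envelope is not enough. The boundary is visible in a classical family. For $\delta\ge0$, the Riesz kernel $K_\delta$ is the continuous function with
$$\hat K_\delta(\eta)=(1-\eta^2)^\delta\,1_{\{|\eta|<1\}}.$$
In particular, $K_0$ is the sinc kernel.

**COROLLARY.** *Let $K=K_\delta$. If $\delta=0$, assume also that $na_n/\log^2n\to\infty$. For $\delta>1/2$, (1) holds for every admissible law and $\mu$-almost all $x$. For $0\le\delta\le1/2$, (i) and (ii) hold.*

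Finally we dispense with kernels. For $j\ge1$, let $Y_{[j]}$ and $Y_{[-j]}$ be the responses at the $j$th closest sample points to the left and to the right of $x$. Put them equal to zero if there is no such point.

For weights $w=(w_j)_{j\ne0}\in\ell^2$ and $\theta\ne0$, let
$$V(w,\theta)=\operatorname{Var}\Big(\sum_jw_j\zeta^j\Big),$$
where $\zeta$ has density $(1-|z|^2)/|\zeta-z|^2$ with respect to the uniform law on the unit circle, and
$$z=1/(1-i\theta).$$
The supremum of this variance over all $|z|<1$ is the squared Garsia norm of $\sum w_j\zeta^j$, an equivalent norm on BMO (Garnett, 1981, Chapter VI). Here $z$ runs only over the circle $|z-\frac12|=\frac12$. We write $\|\cdot\|$ for $\ell^2$ and $L^2$ norms.

**THEOREM 3.** *Let $w_n=(w_{nj})_{j\ne0}$ be nonzero real sequences with $w_{nj}=0$ for $|j|>r_n$, where $r_n=o(n)$. In order that for every admissible law there exist functions $c_n$ with*
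$$\|w_n\|^{-1}\Big[\sum_jw_{nj}Y_{[j]}-c_n(x)\Big]\to N(0,\sigma^2(x))\quad\text{in }\mu\text{-measure},$$
*it is necessary and sufficient that*
$$\max_j|w_{nj}|=o(\|w_n\|)\tag{3}$$
*and*
$$\sup_{\theta\neq0} V(w_n,\theta)=O(\|w_n\|^2).\tag{4}$$

Condition (3) is the usual one for weighted sums. Condition (4) rules out a resonance. If the weights and $m$ oscillate at the same frequency, small random displacements of the neighbors add up, and their effect can exceed that of the noise in $Y$.

## Lemmas and proofs

Put $U_i=F(X_i)$, $s=F(x)$ and $g=m\circ F^{-1}$. For $\mu$-almost all $x$ we have $0<s<1$ and $F^{-1}(s)=x$, so we may work with the uniform sample $U_i$. By the conditional quantile transformation we may take $Y_i=y(U_i,\tau_i)$, with independent uniform marks $\tau_i$.

Regard $y(t)=y(t,\cdot)$ as an element of $L^2[0,1]$, and write $y(t)=g(t)+\nu(t)$. Extend $y$, $g$ and $\nu$ by zero outside $(0,1)$. Then
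$$\sigma^2(x)=\|\nu(s)\|^2,\qquad \bar m_n(x)=\int K(u)g(s-au)\,du .$$

Let $U_{[j]}$ be the neighbors of $s$, indexed as above, and put
$$S(w,f)=\sum_jw_jf(U_{[j]}).$$
Missing neighbors contribute zero, and for $f=y$ or $f=\nu$ the marks are inserted. Superscripts $+$ and $-$ restrict a sum to $j>0$ and $j<0$. Likewise $K_\pm$ denotes $K$ restricted to a half-line. Arguments given for one side apply to the other by reflection.

We compare the actual model $P$ with a Poisson model $Q$. Under $Q$,
$$U_{[j]}=s-\Gamma_j/n,$$
where $\dots<\Gamma_{-1}<0<\Gamma_1<\dots$ is a unit Poisson process with independent uniform marks. Expectations involving the neighbors refer to $Q$ unless stated otherwise.

**LEMMA 1.** *On the $\sigma$-field generated by the marked points in a subinterval of $[0,1]$ of length $p<1$, we have $dP/dQ\le C_p$. Moreover, for every $\gamma>0$ there is $\gamma'=\gamma'(\gamma,p)>0$ such that, on this $\sigma$-field and for $n\ge n_0(\gamma,p)$, $Q(A)\ge\gamma$ implies $P(A)\ge\gamma'$.*

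**PROOF.** Given the number $N$ of points in the interval, the two models agree. Hence
$$dP/dQ=\pi_{n(1-p)}(n-N)/\pi_n(n),$$
where $\pi_\lambda$ is the Poisson mass function. By Stirling's formula this ratio is bounded. For fixed $M$ and large $n$ it is also bounded away from zero on $\{|N-np|\le Mn^{1/2}\}$. The complement of this event has $Q$-probability at most $M^{-2}$. □

If $f$ vanishes outside $[0,1]$, then $S^+(w,f)$ depends only on the points in $[0,s]$, and $S^-(w,f)$ only on those in $[s,1]$. Upper bounds for either side therefore pass from $Q$ to $P$, with a factor that is locally bounded in $s\in(0,1)$.

The next lemma gives the response of the weights to a single frequency. The substitution $z=1/(1-i\theta)$ is familiar from Poisson sampling of stationary processes (Shapiro and Silverman, 1960). Note that
$$1-z=-i\theta z,\qquad |1-z|^2=1-|z|^2=\frac{\theta^2}{1+\theta^2}.\tag{5}$$

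**LEMMA 2.** *For complex $w\in\ell^2$ and $\theta\ne0$, the series $Z=Z(w,\theta)=\sum_jw_je^{i\theta\Gamma_j}$ converges in mean square, and*
$$\operatorname{Var}Z=V(w,\theta),\qquad \mathbb E|Z|^2\le4(1+\theta^{-2})\|w\|^2.\tag{6}$$
*If $b\in\ell^2$ and $w_j=b_j-zb_{j+1}$ for $j\ge1$, which means that $b_j=\sum_{l\ge j}w_lz^{l-j}$, then*
$$\mathbb EZ^+=zb_1,\qquad \operatorname{Var}Z^+=(1-|z|^2)\|b\|^2.\tag{7}$$
*For finitely supported $w$ and an absolute constant $C$,*
$$\mathbb E|Z-\mathbb EZ|^4\le CV(w,\theta)^2.\tag{8}$$
*Finally, if $f\in L^2$ vanishes outside $[0,1]$, then under $Q$ the Fourier transform of $S^\pm(w,f)$, as a function of $s\in\mathbb R$, is $\hat f(\lambda)Z^\pm(w,\lambda/n)$.*

**PROOF.** The $d$th moment of $\zeta$ is $z^d$ for $d\ge0$ and $\bar z^{|d|}$ for $d<0$. For $j>l$, the difference $\Gamma_j-\Gamma_l$ is a sum of $j-l$ independent standard exponentials. So the families $(e^{i\theta\Gamma_j})$ and $(\zeta^j)$ have the same means and covariances. The density of $\zeta$ is at most $4/(1-|z|^2)$, and (6) follows.

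For (7) it now suffices to consider finitely supported $b$. With $\Gamma_0=0$, summation by parts gives
$$Z^+=zb_1+\sum_{j\ge1}b_je^{i\theta\Gamma_{j-1}}\big(e^{i\theta(\Gamma_j-\Gamma_{j-1})}-z\big).$$
The summands are martingale differences, which proves (7). Burkholder's (1973) square function inequality and Minkowski's inequality yield
$$\mathbb E|Z^+-\mathbb EZ^+|^4\le C\|b\|^4\,\mathbb E|e^{i\theta\Gamma_1}-z|^4 .$$
Since $|e^{i\theta\Gamma_1}-z|\le\min\{2,|\theta|(\Gamma_1+1)\}$, the last expectation is at most $C(1-|z|^2)^2$. The variables $Z^+$ and $Z^-$ are independent, so we obtain (8).

The last assertion is clear for finitely supported $w$. It extends to $\ell^2$ by (6) and the bound
$$\mathbb E\int|S^+(w,f)|^2ds\le\|f\|^2\sum_{j,l\ge1}|w_jw_l|\,Q(|\Gamma_j-\Gamma_l|\le n)\le(2n+1)\|f\|^2\|w\|^2 .\qquad\square$$

Call a sequence of nonzero real weights $w_n\in\ell^2$ *local* if
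$$\sum_{|j|>\varepsilon n}w_{nj}^2=o(\|w_n\|^2)\quad\text{for every }\varepsilon>0.$$

**LEMMA 3.** *Let $(w_n)$ be local. If $h$ is Lipschitz on $\mathbb R$ and vanishes outside $[0,1]$, then*
$$\sup_{0\le s\le1}\sum_j|w_{nj}|\,\mathbb E|h(s-\Gamma_j/n)-h(s-j/n)|=o(\|w_n\|).\tag{9}$$
*If (3) also holds, then under $P$ we have $S(w_n,\nu)/\|w_n\|\to N(0,\|\nu(s)\|^2)$ in measure. This convergence holds at every $s\in(0,1)$ for which $\|\nu(s)\|<\infty$ and*
$$R_n(s)\equiv\|w_n\|^{-2}\sum_jw_{nj}^2\,\mathbb E\|\nu(s-\Gamma_j/n)-\nu(s)\|^2\to0 .$$

**PROOF.** Let $\|w_n\|=1$. We have $\mathbb E|\Gamma_j-j|\le|j|^{1/2}$. By the Cauchy–Schwarz inequality, the terms of (9) with $|j|\le2n$ sum to at most a constant times
$$\varepsilon+\Big(\sum_{|j|>\varepsilon n}w_{nj}^2\Big)^{1/2}.$$
For $|j|>2n$ we have $h(s-j/n)=0$ and $Q(|\Gamma_j|\le n)\le4/|j|$. These terms therefore contribute $O(n^{-1/2})$, and (9) follows.

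Next give independent marks to the missing neighbors too. The marks $\tau_{[j]}$ are then i.i.d. and independent of the points. By (3) and Lindeberg's theorem,
$$\sum_jw_{nj}\nu(s,\tau_{[j]})\to N(0,\|\nu(s)\|^2).$$
Given the points, the difference between this sum and $S(w_n,\nu)$ is centered, with variance $\sum_jw_{nj}^2\|\nu(U_{[j]})-\nu(s)\|^2$. By Lemma 1, its second moment under $P$ is at most $C(s)R_n(s)$.

Finally, $\Omega(t)=\int\|\nu(s-t)-\nu(s)\|^2ds$ is bounded and tends to zero with $t$. Locality gives
$$\int_0^1R_n(s)\,ds\le\sum_jw_{nj}^2\,\mathbb E\,\Omega(\Gamma_j/n)\to0.\qquad\square$$

We need two other descriptions of $D(\xi)$.

**LEMMA 4.** *For $K\in L^2$,*
$$D(\xi)^{1/2}=\sup\Big\{\Big|\int K(u)H(u)e^{i\xi u}du\Big|:\ H\in C_c^\infty(\mathbb R\setminus\{0\}),\ \|H'\|\le1\Big\},\tag{10}$$
*where $H$ may be complex. If $D(\xi)<\infty$, there is $B\in L^2$ with*
$$B'+i\xi B=-K\ \text{ on }\mathbb R\setminus\{0\},\qquad\|B\|^2=D(\xi).\tag{11}$$
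*If in addition $\xi$ is a Lebesgue point of $\hat K_+$, then $B(0+)=\hat K_+(\xi)$.*

**PROOF.** The differential equation has at most one solution in $L^2$. A function $B\in L^2$ solves it, with jump $c$ at zero, if and only if
$$\hat B(\eta)=\frac{\hat K(\eta)-c}{i(\eta-\xi)}.$$
By Plancherel's theorem, a solution exists exactly when $D(\xi)<\infty$, and then $\|B\|^2=D(\xi)$.

The weak form of the equation is $\int KHe^{i\xi u}du=\int Be^{i\xi u}H'du$ for all $H\in C_c^\infty(\mathbb R\setminus\{0\})$. The derivatives $H'$ are dense in $L^2$, since a function orthogonal to all of them is constant on each half-line. So (10) follows from the Riesz representation theorem.

Applying the Fourier formula to $B1_{(0,\infty)}$ shows that $(\hat K_+(\eta)-B(0+))/(\eta-\xi)$ is square integrable. This proves the last assertion. □

Let $I_j=[(j-1)/k,j/k]$ and $I_{-j}=-I_j$ for $j\ge1$. Almost surely $m_n(x)=S(w_n^*,y)$, where $kw_{nj}^*$ is the value of $K$ at the left endpoint of $I_j$. It is easier to work with the integrated weights
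$$v_j=v_{nj}=\int_{I_j}K(u)\,du,$$
as in Gasser and Müller (1979). Cell averages converge in $L^2$, so $k\|v_n\|^2\to\|K\|^2$. Since $kv_{nj}^2\le\int_{I_j}K^2$, the sequence $(v_n)$ is local and satisfies (3). Under (2),
$$\sum_{|j|\le n}|w^*_{nj}-v_{nj}|=o(k^{-1/2}).\tag{12}$$
Put
$$\Delta_n^\pm(f)=S^\pm(v_n,f)-\int K_\pm(u)f(s-au)\,du .$$

**LEMMA 5.** *Let $A=\|K\|+\Lambda(K)^{1/2}<\infty$. For every $f\in L^2$ vanishing outside $[0,1]$,*
$$\int\mathbb E|\Delta_n^\pm(f)|^2ds\le100A^2k^{-1}\|f\|^2 .$$

**PROOF.** By Lemma 2 and Plancherel's theorem, it suffices to show that for almost all $\xi$, with $\theta=\xi/k$,
$$\big(\mathbb E|Z^+(v_n,\theta)-\hat K_+(\xi)|^2\big)^{1/2}\le10Ak^{-1/2}.\tag{13}$$
Take $B$ from Lemma 4 and restrict it to $(0,\infty)$. Then $|\xi|\,\|B\|\le A$, $\|B'\|\le A$ and, for almost all $\xi$, $B(0+)=\hat K_+(\xi)$.

If $|\theta|>1$, then $\mathbb E|Z^+|^2\le8A^2/k$ by (6). Also $|B(0+)|^2\le2\|B\|\|B'\|\le2A^2/k$. This gives (13).

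Let $|\theta|\le1$. Let $b_j$ be the value of $B$ at the left endpoint of $I_j$, with $b_1=B(0+)$, and let $\beta_j$ be the average of $B$ over $I_j$. Both $|b_j-\beta_j|$ and $|b_{j+1}-\beta_j|$ are at most $\int_{I_j}|B'|$, so these two sequences have norm at most $Ak^{-1/2}$. Furthermore,
$$|\theta|\,\|\beta\|\le Ak^{-1/2},\qquad\text{and hence}\qquad|\theta|\,\|b\|\le2Ak^{-1/2}.$$
Integrating (11) over $I_j$ and using (5), we get
$$v_j=b_j-b_{j+1}-i\theta\beta_j=(b_j-zb_{j+1})+d_j,\qquad d_j=i\theta(zb_{j+1}-\beta_j).$$
The preceding bounds give $\|d\|\le2|\theta|Ak^{-1/2}$. Apply (7) to the first part of $v$ and (6) to $d$. The left side of (13) is then at most
$$|\theta|\,\|b\|+|1-z||b_1|+3\|d\|/|\theta|\le10Ak^{-1/2}.\qquad\square$$

The last lemma turns resonances into a single regression function, by the gliding hump method.

**LEMMA 6.** *Let $(w_n)$ be local. For $\chi\in C_c^\infty(0,1)$ put $w_n^{\chi,s}=(w_{nj}\chi(s-j/n))_j$. Suppose that*
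$$\limsup_{n\to\infty}\ \sup_{\theta\neq0}\ \inf_{s\in J}\ V(w_n^{\chi,s},\theta)/\|w_n\|^2=\infty\tag{14}$$
*whenever $\chi=1$ on a neighborhood of the compact interval $J$. Then there is a continuous $g:[0,1]\to[-\frac12,\frac12]$ with the following property under $P$, when $Y=\pm1$ has regression function $g$.*

*For almost every $s$, no constants $c_n$ make $(S(w_n,y)-c_n)/\|w_n\|$ stochastically bounded. Nor do any functions $c_n(s)$ make it converge in measure to a normal law.*

**PROOF.** Let $\|w_n\|=1$. First consider any finitely supported $w$ with $V=V(w,\theta)>0$, and let $Z'$ be an independent copy of $Z=Z(w,\theta)$. By (8) and the Paley–Zygmund inequality,
$$Q(|Z-Z'|^2\ge V)\ge\gamma_0$$
for an absolute constant $\gamma_0>0$. On this event, $|\operatorname{Re}e^{i\alpha}(Z-Z')|\le\delta V^{1/2}$ holds for at most a fraction $\delta$ of the angles $\alpha$. By Markov's inequality, the opposite inequality has probability at least $\gamma_0/2$ for all but a fraction $2\delta/\gamma_0$ of the angles. For those angles,
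$$\inf_cQ\big(|\operatorname{Re}(e^{i\alpha}Z)-c|>\delta V^{1/2}/2\big)\ge\gamma_0/4 .\tag{15}$$

For odd $l$ put $J_l=[1/(l+2),0.6]$. Choose a smooth $\chi_l$ with $0\le\chi_l\le1$ that equals one near $J_l$ and has support in $(0,0.8)$. For even $l$ use the mirror images of these objects in $[0,1]$. We construct
$$g=\sum_{l\ge1}\varepsilon_lg_l,\qquad g_l(t)=\chi_l(t)\cos(\alpha_l-n_l\theta_lt),\qquad \varepsilon_1=\tfrac14,\quad\varepsilon_{l+1}=\frac{\varepsilon_l}{2n_l}.$$
Any such $g$ is continuous and satisfies $|g|\le1/2$.

Suppose the first $l-1$ terms have been chosen, and write $n=n_l$. By (9),
$$\mathbb E\big|S(w_n,g_l)-\operatorname{Re}\big[e^{i(\alpha_l-n\theta_ls)}Z(w_n^{\chi_l,s},\theta_l)\big]\big|\to0\quad\text{as }n\to\infty,$$
uniformly in $s$, $\theta_l$ and $\alpha_l$. Apply (14), and (15) with $\delta=2^{-l-1}\gamma_0$. We can choose an arbitrarily large $n_l$, then $\theta_l$, and then $\alpha_l$ by Fubini's theorem, so that
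$$\inf_cQ(|\varepsilon_lS(w_n,g_l)-c|>4l)\ge\gamma_0/8$$
for all $s\in J_l$ outside a set of measure at most $2^{-l}$. By Lemma 1 with $p=0.8$, the same infimum under $P$ is at least $3\gamma$, where $\gamma>0$ is absolute.

It remains to bound the other parts of $S(w_n,y)$ under $P$.

- The sum of the earlier terms of $g$ is a fixed Lipschitz function. By (9) and Lemma 1, we may take $n_l$ so large that, for every $s\in J_l$, its contribution is within one of a constant with probability at least $1-\gamma$.
- The sum of the later terms is bounded by $1/n_l$, so it contributes at most one.
- The noise $S(w_n,\nu)$ is centered with variance at most one, so its modulus exceeds $l$ with probability at most $l^{-2}$.

Hence, for large $l$ and the same values of $s$,
$$\inf_cP(|S(w_{n_l},y)-c|>l)\ge\gamma .$$
By the Borel–Cantelli lemma, this holds for all large odd $l$ at almost every $s<0.6$, and for all large even $l$ at almost every $s>0.4$. Both assertions follow. □

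**PROOF OF THEOREM 1.** Taking $T_n=m_n$ shows that (a) implies (b). Statement (i) shows that (b) implies (c). So we must prove that (c) implies (a), and that $\Lambda(K)=\infty$ implies (i) and (ii).

*Proof that (c) implies (a).* For every $j$,
$$\int\mathbb E|y(s-\Gamma_j/n,\tau_{[j]})|\,ds=\mathbb E|Y|.$$
Only indices $|j|\le n$ occur under $P$. By (12) and Lemma 1 we may therefore replace $m_n$ by $S(v_n,y)$. Now
$$S(v_n,y)-\bar m_n=S(v_n,\nu)+\Delta_n^+(g)+\Delta_n^-(g),\tag{16}$$
and Lemma 3 gives the required limit for the first term.

Let $h$ be Lipschitz and vanish outside $[0,1]$. For $0\le s\le1$,
$$\Big|\sum_{j\ge1}v_jh(s-j/n)-\int K_+(u)h(s-au)\,du\Big|\le\frac Cn\int_0^{1/a}|K|\le C\|K\|(nk)^{-1/2}.$$
Together with (9) and Lemma 5, this gives
$$\limsup_{n\to\infty}k^{1/2}\int_0^1\mathbb E|\Delta_n^\pm(g)|\,ds\le10A\|g-h\|.$$
The right side can be made arbitrarily small. Lemma 1 now yields (a).

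*Proof of (ii).* Fix $M$. Split the test function in (10) into its real and imaginary parts on each half-line. Since $\Lambda(K)=\infty$, we find $\xi\ne0$ and a real $H$, supported in one half-line, with
$$\|H'\|\le1,\qquad\Big|\xi\int KHe^{i\xi u}du\Big|\ge M.\tag{17}$$
By symmetry, suppose that its support lies in $(0,R)$.

Put $\theta=\xi/k$, take $\chi$ and $J$ as in Lemma 6, and let $b$ correspond to $v_n^{\chi,s}$ as in (7). For large $n$ we have $\chi(s-j/n)=1$ whenever $s\in J$ and $1\le j\le Rk$. Hence
$$\Big|\sum_{j\ge1}v_jz^jH(j/k)\Big|=\Big|\sum_{j\ge1}b_jz^j\big[H(j/k)-H((j-1)/k)\big]\Big|\le k^{-1/2}\|b\|.$$
Since $z^j-e^{i\xi j/k}\to0$ uniformly for $j\le Rk$, the left side tends to $|\int KHe^{i\xi u}du|$. By (5) and (7),
$$\liminf_{n\to\infty}\ \inf_{s\in J}\ kV(v_n^{\chi,s},\xi/k)\ge M^2 .$$
Thus $(v_n)$ satisfies (14), and Lemma 6 applies. As $|Y|=1$, (12) transfers its conclusion to $m_n$.

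*Proof of (i).* We combine Baire's theorem with Le Cam's two-point method.

Let $\mathcal P$ be the set of laws described in (i). It is complete in the total variation metric. For $P\in\mathcal P$, let $\rho_n(P,M)$ be the probability that $k^{1/2}|T_n(X)-\bar m_n(X)|>M$.

By (2), $K$ is locally bounded and has at most countably many discontinuities. So $\bar m_n(x)$ is continuous in $P$ for fixed $n$ and $x$. By Fatou's lemma, $\rho_n(\cdot,M)$ is lower semicontinuous. If (i) were false for $T_n$, the closed sets
$$\{P:\ \sup_n\rho_n(P,M)\le1/20\},\qquad M=1,2,\dots,$$
would cover $\mathcal P$, and one of them would contain an open ball. Fix that $M$.

The ball contains a law whose density stays away from $1/2$ and $2$, and for which $g_0=m\circ F^{-1}$ is in $C^1[0,1]$ with $\sup|g_0|<1$. Transform the $x$-axis by the d.f. of this law. This preserves total variation distances and the target $\bar m_n$, and it replaces $T_n$ by other estimators, which we again call $T_n$. We obtain $0<\delta<1-\sup|g_0|$ such that
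$$\rho_n(P,M)\le1/20\quad\text{for all }n\tag{18}$$
whenever $Y=\pm1$, $\sup|m-g_0|\le\delta$, and $X$ has a density $f$ on $[0,1]$ with $\sup|f-1|\le\delta$.

As in (17), choose $\xi\neq0$ and a real $H\in C_c^\infty(\mathbb R\setminus\{0\})$ such that
$$\|H'\|\le1/6,\qquad A_0=\xi\int KHe^{-i\xi u}du,\qquad\delta|A_0|>6M.$$
For sample size $n$ use the regression function
$$m(t)=g_0(t)+\delta\cos(\xi t/a).$$
Only the density will vary. Divide $[0,1]$ into $L=\lceil(n/a)^{1/2}\rceil$ equal cells, and put $\kappa=(L/n)^{1/2}$. Then $La\to\infty$ and $\kappa\to0$. For $\omega\in\mathbb R^L$ with average $\bar\omega$, let
$$f_\omega=1+\kappa(\omega_i-\bar\omega)\quad\text{on the }i\text{th cell}.$$
Let $F_\omega$ and $\bar m_n^\omega$ be the corresponding d.f. and target. Choose the $\omega_i$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. For large $n$, (18) applies to all the resulting laws.

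Fix $x$ in a compact subinterval of $(0,1)$. Let $\Psi$ be the linear interpolant of
$$t\mapsto ak^{-1/2}H((x-t)/a)$$
at the cell boundaries. For large $n$, $\Psi$ vanishes at $0$, $x$ and $1$. Let $h_i$ be the value of $\Psi'/\kappa$ on the $i$th cell. Then
$$\sum h_i=0,\qquad F_{\omega+h}=F_\omega+\Psi,\qquad\|h\|^2=n\int(\Psi')^2\le\|H'\|^2 .$$

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over products, and its square root bounds the difference between the probabilities of any event. Between the laws of $\omega$ and $\omega+h$ it is at most $\pi^2\|h\|^2/4$. Between the laws of the samples drawn under $\omega$ and under $\omega+h$ it is at most $n\int(\Psi')^2$, since both densities exceed $1/2$ for large $n$. The two square roots add up to at most
$$(\pi/2+1)/6<1/2.\tag{19}$$

The targets, however, are far apart. Let $G$ be a primitive of $K$. Integration by parts gives
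$$\bar m_n^{\omega+h}(x)-\bar m_n^\omega(x)=\int_0^1m'(t)\Big[G\Big(\frac{F_\omega(x)-F_\omega(t)-\Psi(t)}a\Big)-G\Big(\frac{F_\omega(x)-F_\omega(t)}a\Big)\Big]dt .$$
Substitute $t=x-au$. The bracket vanishes for $u$ outside a fixed compact set. Multiplied by $k^{1/2}$, it is bounded, and it tends to $-H(u)K(u)$ at every continuity point of $K$, uniformly in $x$ and $\omega$. Also
$$am'(x-au)=-\delta\xi\sin(\xi x/a-\xi u)+o(1).$$
Therefore
$$k^{1/2}[\bar m_n^{\omega+h}(x)-\bar m_n^\omega(x)]=\delta\operatorname{Im}(e^{i\xi x/a}A_0)+o(1),$$
uniformly in $x$ and $\omega$. The set of $x\in(0,1)$ with $|\operatorname{Im}(e^{i\xi x/a}A_0)|\ge|A_0|/2$ has measure tending to $2/3$. So for large $n$ there is a set of $x$, of measure at least $1/2$, on which the two targets differ by more than $2Mk^{-1/2}$ for all $\omega\in[-1,1]^L$.

At such an $x$, $T_n(x)$ misses at least one of the targets by more than $Mk^{-1/2}$. Draw $\omega$ at random and then the sample under $\omega$. Let $\rho(x)$ be the probability that $T_n(x)$ misses $\bar m_n^\omega(x)$ by that much. By (19), it misses $\bar m_n^{\omega+h}(x)$ with probability at most $\rho(x)+1/2$. Hence $\rho(x)\ge1/4$.

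Since $f_\omega\ge1/2$, the average of $\rho_n(P,M)$ over $\omega$ is at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. This contradicts (18). □

**PROOF OF THEOREM 2.** *Sufficiency.* After replacing $\varphi$ by $C\varphi(u)+e^{-u}$, we may assume that the constant in the definition of $\mathcal K_\varphi$ is one and that $\varphi(u)\ge e^{-u}$. Note that $\varphi$ is integrable. Put
$$\psi(u)=\sup_{t\ge u}(1+t)\varphi(t/2).$$
For $u\ge1$ we have $\psi(u)^2\le16\sum_{i\ge0}(2^iu)^2\varphi(2^{i-1}u)^2$. So $\psi$ is nonincreasing, bounded and square integrable.

Almost every $s\in(0,1)$ satisfies
$$r^{-1}\int_{-r}^r\|y(s-t)-y(s)\|^2dt\to0\quad\text{as }r\to0,$$
and these averages are then bounded over all $r>0$. Fix such an $s$, and put $q(u)=\|y(s-au)-y(s)\|$. Since $\psi^2$ is a mixture of indicators of intervals $[0,r]$, dominated convergence gives
$$\epsilon_n\equiv\int_0^\infty\psi(u)^2q(u)^2du\to0 .$$
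The corresponding increments of $g$ and $\nu$ are bounded by $q$.

We treat the side $j\ge1$, for $k\ge8$. Let $N=N(t)$ count the $\Gamma_j$ in $(0,t]$, and write $t=ku$. We use the identity
$$\mathbb E\sum_{j\ge1}c_jf(\Gamma_j)=\int_0^\infty f(t)\,\mathbb Ec_{N(t)+1}\,dt .\tag{20}$$
The Poisson tail bound $Q(N\le t/2)\le e^{-t/8}\le\varphi(u/2)^2$ gives
$$\mathbb E\varphi(N/k)^2\le C\varphi(u/2)^2,\qquad\mathbb E[(N+1)\varphi(N/k)^2]\le C(t+1)\varphi(u/2)^2 .\tag{21}$$
Moreover, each of
$$k|v_j|,\qquad k^2|v_{j+1}-v_j|,\qquad k^2|w^*_{nj}-v_j|$$
is at most $\varphi((j-1)/k)$.

It follows from (20) and (21) that this side contributes $O(\epsilon_n)$ to $R_n(s)$, formed with the weights $v_n$. They also give
$$k^{1/2}\,\mathbb E|S^+(w_n^*-v_n,y)|\le Ck^{-1/2}\int_0^\infty\varphi(u/2)\,(\|y(s)\|+q(u))\,du\to0 .$$
By (16) and Lemmas 1 and 3, it remains to show that $k\,\mathbb E\Delta_n^+(g)^2\to0$.

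Put $f(t)=g(s-t/n)-g(s)$ and $W=\sum_{j\ge1}v_jf(\Gamma_j)$. Since $\sum_{j\ge1}v_j=\int K_+$,
$$\Delta_n^+(g)=W-\int_0^\infty K(u)f(ku)\,du .$$
We bound the variance and the mean of this variable in turn.

The Poincaré inequality for integrable Poisson functionals (Last and Penrose, 2018, Chapter 18) states that
$$\operatorname{Var}W\le\mathbb E\int_0^\infty(D_tW)^2dt,$$
where $D_tW$ is the change in $W$ caused by adding a point at $t$. Here
$$D_tW=v_{N(t)+1}f(t)+\sum_{j:\Gamma_j>t}d_j,\qquad d_j=(v_{j+1}-v_j)f(\Gamma_j).$$
By (21), the first term contributes $O(\epsilon_n/k)$. For the second term, the Schur test proof of Hardy's inequality gives
$$\int_0^\infty\Big(\sum_{\Gamma_j>t}d_j\Big)^2dt\le\sum_{i,j\ge1}|d_id_j|\Gamma_{i\wedge j}\le\sum_{j\ge1}d_j^2\sum_{i\ge1}(j/i)^{3/2}\Gamma_{i\wedge j}.$$
We have $\mathbb E(\Gamma_{i\wedge j}\mid\Gamma_j)=\Gamma_j\min(i/j,1)$ and $\sum_i(j/i)^{3/2}\min(i/j,1)\le4j$. By (20) and (21), the expectation of the last display is therefore at most
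$$4\,\mathbb E\sum_{j\ge1}j\Gamma_jd_j^2\le\frac Ck\int_0^\infty u(1+u)\varphi(u/2)^2q(u)^2du\le\frac{C\epsilon_n}k .$$

For the mean, let $\Theta=(N+\tau)/k$, with $\tau$ uniform on $[0,1]$ and independent of $N$. By (20),
$$\mathbb E\Delta_n^+(g)=\int_0^\infty f(ku)\,[\mathbb EK(\Theta)-K(u)]\,du .$$
Here $\mathbb E\Theta-u=1/(2k)$ and $\mathbb E(\Theta-u)^2\le(1+u)/k$. Expand $K$ to first order about $u$. On $\{N>t/2\}$ the remainder is at most $\varphi(u/2)(\Theta-u)^2$. On the complement its expectation is at most
$$\varphi(0)k^{-2}(t+1)^2e^{-t/8}\le Ck^{-2}\varphi(u/2).$$
Combining this with the direct bound from (21), we obtain
$$|\mathbb EK(\Theta)-K(u)|\le C\psi(u)\min\{(1+u)^{-1},k^{-1}\}.$$
The square of the minimum has integral at most $2/k$. The Cauchy–Schwarz inequality now gives $k(\mathbb E\Delta_n^+(g))^2\le C\epsilon_n$, which proves sufficiency.

*Necessity.* Suppose that $\int u^2\varphi^2=\infty$, and put
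$$\varphi_1(u)=\min\{\varphi(u),(1+u)^{-3/2}\}.$$
Then $\int u^2\varphi_1^2=\infty$ too. This is clear if $\varphi_1=\varphi$ eventually. Otherwise $\varphi(r)\ge(1+r)^{-3/2}$ for arbitrarily large $r$, and each of the intervals $[r/2,r]$ contributes at least a fixed positive amount.

Let $\varphi_2(u)=\int\varphi_1(u+t)\beta(t)\,dt$, where $\beta$ is a smooth probability density supported in $(0,1)$. This function is nonincreasing and at least $\varphi_1(u+1)$. It and its first two derivatives are $O(\varphi_1(u))$. Choose a smooth $K$ of integral one that vanishes for $u\le0$ and satisfies
$$K(u)=\varphi_2(u)\cos u,\qquad u\ge1.$$
Then $K\in\mathcal K_\varphi\cap L^2$. Also $K$ has bounded variation, so (2) holds.

If $D(1)$ were finite, the function $B$ in (11) would satisfy
$$e^{ir}B(r)=\int_r^\infty K(u)e^{iu}du=\frac12\int_r^\infty\varphi_2(u)\,du+O(\varphi_2(r)),\qquad r\ge1.$$
The error term is square integrable. The last integral is not, since it is at least $r\varphi_1(2r+1)$. This contradicts $B\in L^2$. Thus $\Lambda(K)=\infty$, and Theorem 1 applies. □

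**PROOF OF THE COROLLARY.** The kernel $K_\delta(u)$ is a constant multiple of $|u|^{-\delta-1/2}J_{\delta+1/2}(|u|)$, where $J$ is the Bessel function. So $K_\delta$ and its first two derivatives are $O((1+|u|)^{-1-\delta})$. For $\delta>1/2$, Theorem 2 applies.

Let $\delta\le1/2$. The variation in (2) is bounded if $\delta>0$ and is $O(\log n)$ if $\delta=0$, so (2) holds. Since $\hat K_\delta$ vanishes to the right of $1$, only $c=0$ could make $D(1)$ finite. But $\int_0^1(1-\eta)^{2\delta-2}d\eta=\infty$. Hence $\Lambda(K_\delta)=\infty$. □

**PROOF OF THEOREM 3.** The weights are local. Assume (3) and (4). Lemma 3 gives the required limit for $S(w_n,\nu)$. By Lemma 2 and Plancherel's theorem,
$$\int\operatorname{Var}S^\pm(w_n,f)\,ds\le C\|w_n\|^2\|f\|^2 .$$
Apply this to $f=g-h$, and apply (9) to $h$, where $h$ is Lipschitz, vanishes outside $[0,1]$ and is close to $g$ in $L^2$. We obtain
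$$\int_0^1\mathbb E|S^\pm(w_n,g)-\mathbb ES^\pm(w_n,g)|\,ds=o(\|w_n\|).$$
By Lemma 1, the assertion holds with $c_n=\mathbb ES(w_n,g)$.

Suppose that (4) fails. Since $r_n=o(n)$, we have $w_n^{\chi,s}=w_n$ for all $s\in J$ and all large $n$. So (14) holds, and Lemma 6 provides a counterexample.

Suppose that (3) fails. Let $X$ be uniform and let $Y$ be an independent fair sign. For $0<x<1$, all the required neighbors exist with probability tending to one. Up to a uniform error $o(1)$, and for any centering, the characteristic function of the standardized estimate then has modulus
$$\prod_j|\cos(tw_{nj}/\|w_n\|)|.$$
This product vanishes at $t_n=\pi\|w_n\|/(2\max_j|w_{nj}|)$, which is bounded along a subsequence. No further subsequence can converge locally uniformly to $e^{-t^2/2}$, so convergence in measure fails. □

**REMARK 1.** Condition (4) holds automatically if the weights are nonnegative and nonincreasing in $|j|$ on each side. Indeed, Abel summation gives $|b_j|\le2w_j/|1-z|$, so $V(w,\theta)\le4\|w\|^2$ by (5) and (7). For such weights on $o(n)$ neighbors, (3) alone is necessary and sufficient.

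**REMARK 2.** Nonnegativity does not suffice. Let $r=r_n\to\infty$ be integers with $r=o(n)$, and let $w_j=1+\cos(jr^{-1/2})$ for $1\le|j|\le r$. Then (3) holds and $\|w\|^2\le8r$. For $\theta=r^{-1/2}$ we have
$$ze^{-i\theta}=\exp\{-1/(2r)+O(r^{-3/2})\}.$$
Summing the three geometric series in $b_j$ gives $|b_j|\ge cr$ for $j\le r/2$ and large $r$. Hence $V(w,\theta)\ge c'r^2$, and (4) fails.

**REMARK 3.** We do not assert that $\Lambda(K)<\infty$, or (3) together with (4), implies convergence almost everywhere. Our positive result in that mode is Theorem 2. The necessity statements of Theorems 1 and 3 apply to both modes.
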